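# Finite-horizon time-inconsistent stopping of mean-variance type: existence, uniqueness and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon stopping of a one-dimensional diffusion under the objective $\mathbb E F(X_\tau)+G(\mathbb E X_\tau)$ with convex $G$. Under conditions on the data alone, a pure-strategy equilibrium exists on every horizon and solves the extended HJB variational inequality. It is unique among equilibria with a continuous expected stopping value, with no assumption on the shape of the stopping region. For the mean-variance objective, the condition reduces to $(\sigma^2/\mu)'\ge4$. The constant is sharp: if $(\sigma^2/\mu)'$ stays in $[c,4)$ for some $c>2$, no such equilibrium exists on long horizons. The construction penalizes the failure of smooth fit, and the obstacle inequality follows from total positivity.

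**Mathematics Subject Classification:** 60G40, 35R35, 91A25

**Keywords:** time-inconsistent stopping, mean-variance objective, pure-strategy equilibrium, penalization, likelihood ratio order

## 1 Introduction

An investor who must sell an asset before a deadline weighs the expected proceeds against their variance. Since variance is not linear in the law, a selling plan that is best today need not be best tomorrow. The game-theoretic response is to look for a plan from which no later self wants to deviate. Such equilibria are described by an extended HJB variational inequality; see Björk et al. (2021). Verification theorems for this system are available, but solving it is much harder.

For a perpetual horizon, Christensen and Lindensjö (2020) characterized equilibria for nonlinear functions of an expectation. For mean-variance selling of a geometric Brownian motion, they found a threshold equilibrium when $0<\mu\le\sigma^2/4$ and showed that existence can fail for larger drifts. Pedersen and Peskir (2016) and, with a deadline, Johnson et al. (2024) solved the selling problem under dynamic optimality, a different concept in which the agent keeps re-optimizing. For equilibria with a deadline, Dong and Zheng (2025) solved an entropy-regularized system on short horizons and derived the variational inequality formally. Their verification assumes a solution with a Lipschitz free boundary. Wang and Zhou (2026) recently proved finite-horizon existence under decreasing impatience, where the objective is linear in the law.

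Our starting point is Luo and Yu (2026), who seek a general sufficient condition for pure-strategy equilibria through penalization of the obstacle. Their criterion assumes that the penalized systems are solvable, with uniform bounds on derivatives of the solutions. Their link to a penalized control problem requires concave $G$, and their examples are perpetual and explicit. The convex case with a deadline has two difficulties. The source term of the obstacle problem depends on the gradient of a function with a corner on the unknown boundary. Moreover, a boundary with smooth fit need not satisfy the obstacle inequality.

This paper makes three contributions.

First, we prove existence on every horizon under conditions that can be read off the data (Theorem 3.4). We let the boundary move at a speed determined by its smooth-fit defect. A moment inequality gives an explicit speed limit, hence compactness. The obstacle inequality follows because the advantage of waiting, per unit of variance, is monotone in the likelihood ratio order.

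Second, we prove uniqueness (Theorem 4.3). A competing stopping region need not be connected, monotone or of threshold type. The main tool is a bound on the slope of the expected stopping value at any point where a Lipschitz curve touches the stopping region from the left.

Finally, we show that the condition is sharp for the mean-variance objective (Theorem 5.1). For a geometric Brownian motion with $0<\mu<\sigma^2/2$, an admissible equilibrium exists on all horizons if and only if $\mu\le\sigma^2/4$. The negative half does not follow from the perpetual case, since finite-horizon equilibria could oscillate as the horizon grows.

Several ideas are borrowed. The penalized boundary resembles kinetic regularization of the Stefan problem (Visintin, 1987). Path switching is due to Karlin and McGregor (1959). Sliding, nondegeneracy and blow-up are standard in free boundary theory (Caffarelli and Salsa, 2005). Proposition 4.1 is analogous to the smallest mild equilibrium of Huang and Zhou (2020). We do not prove convergence of the schemes of Luo and Yu or of Dong and Zheng.

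Section 2 sets up the model and the penalized problem. Section 3 proves convergence and existence, Section 4 proves uniqueness, and Section 5 treats the mean-variance objective.

## 2 Problem Formulation and the Penalized Problem

### 2.1 The time-inconsistent stopping problem

Let $dX=\mu(X)\,d\theta+\sigma(X)\,dB$ on $(0,\infty)$, where $B$ is a Brownian motion, and let
$$J(\tau):=\mathbb E F(X_\tau)+G(\mathbb E X_\tau).$$
Throughout, $\theta$ denotes elapsed time, while $t,s$ denote **time remaining** until the deadline.

**Assumption 1.**

1. The coefficients $\mu,\sigma$ are smooth, positive and Lipschitz, with $\mu(0+)=\sigma(0+)=0$. The scale function $S(x):=\int_0^x\exp(-\int_1^{x'}2\mu/\sigma^2)\,dx'$ is finite and unbounded.
2. The functions $F,G\in C^\infty[0,\infty)$ have polynomial growth, $G''>0$ and $G'''\ge0$.
3. With $\varphi:=S^{-1}$ and $\psi:=(F+G)\circ\varphi$, we have $\psi''>0$.

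We work in natural scale. The process $Y=S(X)$ is a positive martingale with all moments. Its generator is $a\,\partial_{yy}$, where $a:=\frac12(\sigma S')^2\circ\varphi$. The function $\varphi$ is increasing, $\varphi(0)=0$, and $a\varphi''=\mu\circ\varphi>0$. Put
$$\gamma:=G''\circ\varphi,\qquad m:=\sqrt{\psi''/\gamma},\qquad \bar N:=\varphi'-m,\qquad H:=\gamma\,(\varphi'^2-m^2).$$

**Assumption 2.** We have $\psi'''\le0$, and $H$ takes both signs.

A *continuation region* is a relatively open set $W\subset(0,\infty)\times(0,T]$. Starting from $(y,t)$, define
$$\tau^W:=\inf\{\theta\ge0:(Y_\theta,t-\theta)\notin W\},\qquad V_W(y,t):=J(\tau^W),\qquad g_W(y,t):=\mathbb E\varphi(Y_{\tau^W}).$$

A *deviation of size $\varepsilon$* consists of a stopping time $0<\rho\le\varepsilon\wedge t$ with $|Y-y|\le\varepsilon$ on $[0,\rho]$, and an event $A\in\mathcal F_\rho$. The agent waits until $\rho$, resumes the rule on $A$, and stops otherwise. Thus $\tau':=\inf\{\theta\ge\rho:(Y_\theta,t-\theta)\notin W\}$ on $A$, and $\tau':=\rho$ on $A^c$.

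**Definition 2.1.** The region $W$ is an *equilibrium* if, at every $(y,t)\in(0,\infty)\times(0,T]$,
$$V_W(y,t)\ge\psi(y),\qquad \limsup_{\varepsilon\downarrow0}\ \sup_{(\rho,A)\text{ of size }\varepsilon}\frac{J(\tau')-V_W(y,t)}{\mathbb E\rho}\le0 .\tag{2.1}$$

The literature tests particular deviations. Christensen and Lindensjö (2020) use exit times of small intervals. Luo and Yu (2026) use $\tau^W\vee h$, and Wang and Zhou (2026) use the first exit from $W$ after time $h$.

We call $W$ a *weak equilibrium* if $V_W\ge\psi$ and the last two deviations gain at most $o(h)$. Every equilibrium is a weak equilibrium, because $Y$ moves by $h^{1/3}$ before time $h$ with probability smaller than any power of $h$.

**Definition 2.2.** An *admissible equilibrium* is a region $W$ for which $g_W$ is continuous and at least one of the following holds:

(R1) $W$ is an equilibrium.

(R2) $W$ is a weak equilibrium, and $g_W(\cdot,t)$ is nondecreasing and locally Lipschitz, uniformly in $t$.

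In natural scale, the extended HJB variational inequality reads
$$\begin{aligned}&\max\{-V_t+aV_{yy}-aG''(g)g_y^2,\ \psi-V\}=0,\qquad V(\cdot,0)=\psi,\\&g_t=ag_{yy}\ \text{ on }\{V>\psi\},\qquad g=\varphi\ \text{ on }\{V=\psi\}.\end{aligned}\tag{2.2}$$

### 2.2 Linearized objectives and barriers

Write $f[\cdot,\cdot]$ and $f[\cdot,\cdot,\cdot]$ for divided differences. Define
$$\mathcal G(p,q):=G(p)-G(q)-G'(q)(p-q),\qquad k(y,z):=\psi(y)-\mathcal G(\varphi(y),\varphi(z)).$$
The reward $k(\cdot,z)$ is the linearization of the objective at level $z$. Indeed,
$$J(\tau)=\mathbb E k(Y_\tau,z)+\mathcal G(\mathbb E\varphi(Y_\tau),\varphi(z)).\tag{2.3}$$
Direct computation gives
$$\begin{aligned}k(y,z)&=\psi(z)+\psi'(z)(y-z)+(z-y)^2\beta(y,z),\\ \beta(y,z)&:=\psi[y,z,z]-G[\varphi(y),\varphi(z),\varphi(z)]\,\varphi[y,z]^2,\\ k_{yy}(y,z)&=-H(y)+\big(G'(\varphi(z))-G'(\varphi(y))\big)\varphi''(y).\end{aligned}\tag{2.4}$$

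Under Assumption 2, $H$ is strictly increasing and $\bar N'\ge\varphi''>0$. Also, $\beta$ is strictly decreasing in each variable, and $\beta(z,z)=-H(z)/2$. As $z\to\infty$, the functions $\beta(0,z)$ and $-H(z)/2$ have the same limit in $[-\infty,0)$. Hence there are unique levels $b_0<b_\infty$ with
$$H(b_0)=\bar N(b_0)=0,\qquad \beta(0,b_\infty)=0 .$$

For a continuation region, whose subscript we often omit, set $u:=V-\psi$ and
$$v:=g-\varphi=\mathbb E\int_0^{\tau}(a\varphi'')(Y_\theta)\,d\theta,\qquad u^z:=\mathbb E k(Y_\tau,z)-k(y,z).$$
Inside the region these functions are smooth and satisfy
$$v_t=a(v_{yy}+\varphi''),\qquad u^z_t=a(u^z_{yy}+k_{yy}),\qquad u_t=a(u_{yy}+\psi''-G''(g)g_y^2).\tag{2.5}$$
By (2.3),
$$u^z=u+\int_{\varphi(y)}^{g}\big(G'(\varphi(z))-G'(p)\big)dp,\qquad u^z-u^{z'}=\big(G'(\varphi(z))-G'(\varphi(z'))\big)v.\tag{2.6}$$
In particular,
$$u^z\ge u+\tfrac12G''(0)v^2\ \text{ if }g\le\varphi(z),\qquad u^z\ge u-\tfrac12G''(g)v^2\ \text{ if }y\le z.\tag{2.7}$$

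A *barrier* is a positive, continuous, nondecreasing function $\Gamma$ of the remaining time. We identify it with the region $\{y<\Gamma(t)\}$. The *slope* of a function $w$ at time $t$ is $-w_y(\Gamma(t)-,t)$. Let $N_\Gamma(t)$ be the slope of $v_\Gamma$, and $I_\Gamma(t)$ the slope of $u_\Gamma^{z}$ with $z=\Gamma(t)$. By (2.6), $I_\Gamma$ is also the slope of $u_\Gamma$, so smooth fit means $I_\Gamma=0$.

We use the following standard facts; see Lieberman (1996) for the parabolic estimates. These estimates are local, so the degeneracy of $a$ at $0$ plays no role. Positive constants $c,C$ may change from line to line.

**(P1)** Let $w$ be a bounded solution of $w_t=aw_{yy}+f$, with $f$ bounded, that vanishes on a barrier which is Lipschitz on $[t-\rho,t]$. Then $w_y$ is Hölder continuous up to the barrier near time $t$, by the $W^{2,1}_p$ estimate after flattening. The bound is uniform under common bounds on these data, so slopes pass to pointwise limits. Also, $\tau^{\Gamma_n}\to\tau^\Gamma$ almost surely if $\Gamma_n\to\Gamma$ uniformly.

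**(P2)** (Hopf's lemma.) Fix $L$ and $0<\alpha_1<\alpha_2$, and let $\Gamma$ be $L/r$-Lipschitz on $[t-r^2,t]$. Start from $(y,t)$ with $0<\Gamma(t)-y\le r$. With probability at least $c(\Gamma(t)-y)/r$, the process avoids $\Gamma$ for time $r^2$ and then lies between $\alpha_1r$ and $\alpha_2r$ below it. Here $c$ is independent of small $r$. In particular, a positive supersolution is at least a constant times $\Gamma(t)-y$ near the barrier.

**(P3)** The hitting time $\tau_z$ of a level $z>y$ satisfies, for $\rho\le1$,
$$\mathbb P(\tau_z>\rho)\le C(z-y)/\sqrt\rho,\qquad \mathbb E[\tau_z\wedge\rho]\le C(z-y)\sqrt\rho.$$

**(P4)** Suppose $t_n\to\infty$ and $\Gamma_n(t_n-\cdot)\to z$ locally uniformly. For fixed $s$ and $y<z$, the law of $Y_{\tau^{\Gamma_n}}$ from $(y,t_n-s)$ tends to $(1-y/z)\delta_0+(y/z)\delta_z$. This holds because $Y$ is a positive martingale tending to $0$.

### 2.3 The penalized boundary problem

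Let Assumption 2 hold. In the price variable, $-aH=\mu(F+G)'+\frac12\sigma^2F''$. This function is Lipschitz on bounded sets and nonpositive from $\varphi(b_0)$ on. By (2.4) and the monotonicity of $G''$, we can therefore fix $K>1$ such that, for $z\ge b_0$ and $y\le z\wedge(b_0+1)$,
$$a(y)k_{yy}(y,z)\le(K-1)\gamma(z)\big(\varphi(z)-\varphi(y)\big),\qquad (a\varphi'')(y)\le K.\tag{2.8}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,-1]$ and $\chi(0)=1$. For $\varepsilon\in(0,1)$, the **penalized boundary problem** is
$$\Gamma'(t)=\frac{K}{\bar N(\Gamma(t))}\,\chi\Big(\frac{I_\Gamma(t)}{\varepsilon}\Big),\quad 0<t\le\frac1\varepsilon,\qquad \Gamma(0)=b_0+\varepsilon.\tag{2.9}$$

## 3 Convergence Analysis and Existence

Assumptions 1 and 2 hold throughout this section.

### 3.1 Two inequalities for barriers

The first lemma will turn smooth fit into the obstacle inequality.

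**Lemma 3.1.** *Let $\Gamma$ be a barrier, let $t>0$, and let $\nu_y$ be the law of $Y_{\tau^\Gamma}$ from $(y,t)$.*

*(a) The family $(\nu_y)_{0<y<\Gamma(t)}$ is increasing in the likelihood ratio order.*

*(b) The ratio $u(y,t)/\operatorname{Var}(\nu_y)$ is nonincreasing in $y$.*

*Proof.* Fix $y_1<y_2$ and write $\nu_i:=\nu_{y_i}$.

**Step 1: the order.** Run independent copies $Y^i$ from $y_i$, with exit times $\tau_i$. If they have not met by $\tau_1\wedge\tau_2$, then $\tau_2\le\tau_1$. In that case $Y^1_{\tau_1}\le Y^2_{\tau_2}$, because the barrier does not rise as time elapses.

Thus reversed exit positions force a meeting. Exchanging the paths at the first meeting gives
$$\nu_1(A_2)\nu_2(A_1)\le\nu_1(A_1)\nu_2(A_2)$$
whenever $A_1$ lies to the left of $A_2$. So the densities $f_i:=d\nu_i/d(\nu_1+\nu_2)$ can be chosen with $f_2=1-f_1$ nondecreasing. This is (a).

**Step 2: Jensen gaps.** Both laws have support $[0,\Gamma(t)]$, and $\nu_i$ has mean $y_i$. Put
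$$P_i(x):=\int(x-\xi)^+\nu_i(d\xi),\qquad C_i(x):=\int(\xi-x)^+\nu_i(d\xi),\qquad U_i:=P_i\wedge C_i.$$
The two kernels are totally positive of order two. By the composition formula (Karlin, 1968), $P_2/P_1$ and $C_2/C_1$ are nondecreasing.

The continuous ratio $U_2/U_1$ equals $P_2/P_1$ on $(0,y_1]$, $P_2/C_1$ on $[y_1,y_2]$, and $C_2/C_1$ afterwards. It is therefore nondecreasing. The Jensen gap of a function $f$ and the variance are
$$\mathcal J_f(\nu_i):=\int f\,d\nu_i-f(y_i)=\int f''U_i,\qquad \operatorname{Var}(\nu_i)=2\int U_i.$$
Hence $\mathcal J_\psi(\nu_y)/\operatorname{Var}(\nu_y)$ is nonincreasing in $y$.

Let $\tilde\nu_y$ be the image of $\nu_y$ under $\varphi$. These laws are ordered in the same way. The same argument shows that $\mathcal J_G(\tilde\nu_y)/\operatorname{Var}(\tilde\nu_y)$ is positive and nondecreasing.

**Step 3: the ratio of variances.** We use Holley's inequality in the form of Karlin and Rinott (1980). It states that if two probability densities with respect to a product measure satisfy
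$$q_1(\mathbf x)q_2(\mathbf x')\le q_1(\mathbf x\wedge\mathbf x')q_2(\mathbf x\vee\mathbf x'),$$
then every bounded increasing function has at least as large a mean under $q_2$ as under $q_1$.

The hypothesis holds for $q_i(\xi,\xi')\propto((\xi'-\xi)^+)^2f_i(\xi)f_i(\xi')$, because the first factor is totally positive of order two. The mean of the increasing function $\varphi[\xi,\xi']^2$ under $q_i$ is $\operatorname{Var}(\tilde\nu_i)/\operatorname{Var}(\nu_i)$. So this ratio is nondecreasing in $y$. Since $u=\mathcal J_\psi(\nu_y)-\mathcal J_G(\tilde\nu_y)$, part (b) follows. ∎

The second lemma explains the speed limit in (2.9).

**Lemma 3.2.** *Let $\Gamma$ be Lipschitz near $t>0$, and put $z=\Gamma(t)$. If $I_\Gamma(t)\le0$, then $g_y(z-,t)\ge m(z)$. Equivalently, $N_\Gamma(t)\le\bar N(z)$.*

*Proof.* Let $\langle\cdot\rangle$ denote the mean under the probability measure $(z-\xi)\nu_y(d\xi)/(z-y)$, and put $d(\xi):=\varphi[\xi,z]$. As $y\uparrow z$,
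$$\langle d\rangle\to g_y(z-,t),\qquad \langle(z-\xi)\beta(\xi,z)\rangle\to I_\Gamma(t),\qquad \liminf\,\langle z-\xi\rangle>0.$$
The second limit uses (2.4). The third is (P2) applied to $\mathbb E(z-Y_\tau)^2$.

The function $d$ is increasing, while $z-\xi$ and $(z-\xi)d=\varphi(z)-\varphi(\xi)$ are decreasing. Two applications of Chebyshev's association inequality give $\langle(z-\xi)d^2\rangle\le\langle z-\xi\rangle\langle d\rangle^2$. Since $2\beta(\xi,z)\ge\gamma(z)(m(z)^2-d(\xi)^2)$ for $\xi\le z$, we obtain
$$2\langle(z-\xi)\beta\rangle\ge\gamma(z)\langle z-\xi\rangle\big(m(z)^2-\langle d\rangle^2\big).$$
Thus $g_y(z-,t)<m(z)$ would imply $I_\Gamma(t)>0$. ∎

### 3.2 Estimates for the penalized problem

**Theorem 3.3.** *Problem (2.9) has a Lipschitz solution $\Gamma=b_\varepsilon$ that is smooth for $t>0$. For $0<t<1/\varepsilon$ and $y<\Gamma(t)\le z$,*
$$I_\Gamma(t)<0,\qquad 0\le v_t\le K,\qquad u^z_t\le K\gamma(z)\big(\varphi(z)-\varphi(y)\big).\tag{3.1}$$

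*Proof.* **Step 1: existence.** The barriers starting at $b_0+\varepsilon$ with Lipschitz constant at most $K/\bar N(b_0+\varepsilon)$ form a compact convex set. The integrated form of (2.9) maps this set into itself. The map is continuous by (P1) and dominated convergence, so Schauder's theorem gives a solution.

By (P1), $\Gamma'$ is locally Hölder continuous for $t>0$. The boundary Schauder estimates then give $I_\Gamma$ half a time derivative more than $\Gamma'$ has. Iterating through (2.9) shows that $\Gamma$ is smooth for $t>0$, and that $u^z$ and $v$ are smooth up to it.

**Step 2: small times.** Let $t$ be small and $z=\Gamma(t)$. Since $H(z)\ge H(b_0+\varepsilon)>0$, there are $r,c>0$, independent of $t$, with $ak_{yy}(\cdot,z)\le-c$ on $[z-2r,z]$.

From $y\in(z-r,z)$, the probability of reaching $z-2r$ before $\tau$ is at most $C\mathbb E\tau/r^2$. Hence
$$u^z(y,t)\le(-c+Ct/r^2)\,\mathbb E\tau.$$
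By (P2), $I_\Gamma(t)<0$ for small $t$.

**Step 3: time derivatives.** Suppose $I_\Gamma\le0$ on $(0,t]$. Lemma 3.2 and (2.9) give $\Gamma'N_\Gamma\le K$ there. By the strong Markov property,
$$u^z(y,t+\delta)-u^z(y,t)=\mathbb E\,u^z(Y_\tau,t-\tau+\delta).$$
The integrand is $O(\delta)$, by (P3) and the Lipschitz continuity of $\Gamma$. Divide by $\delta$ and let $\delta\downarrow0$.

On $\{\tau=t\}$ the limit is $(ak_{yy})(Y_t,z)$. On $\{\tau<t\}$, with $s=t-\tau$, (2.6) shows that the limit is
$$\Gamma'(s)\Big[I_\Gamma(s)+\big(G'(\varphi(z))-G'(\varphi(\Gamma(s)))\big)N_\Gamma(s)\Big]\le K\gamma(z)\big(\varphi(z)-\varphi(Y_\tau)\big).$$
Together with (2.8), this yields
$$u^z_t\le K\gamma(z)\big(\varphi(z)-g\big)-\gamma(z)\,\mathbb E\big[\varphi(z)-\varphi(Y_t);\tau=t\big].\tag{3.2}$$
The same argument represents $v_t$ with boundary values $\Gamma'N_\Gamma$ and initial values $a\varphi''$. Hence $0\le v_t\le K$.

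**Step 4: the defect never reaches zero.** Suppose $t$ is the first zero of $I_\Gamma$, and put $z=\Gamma(t)$. Then $I_\Gamma'(t)\ge0$ and $\Gamma'(t)=K/\bar N(z)$.

At $(z-,t)$ we have $u^z_t=\Gamma'I_\Gamma=0$, so $u^z_{yy}=H(z)$ by (2.5). Differentiating $I_\Gamma$ with the help of (2.6) gives
$$I_\Gamma'=-u^z_{ty}-\Gamma'(H-\gamma\varphi'N_\Gamma)=-u^z_{ty}-\Gamma'\gamma\,(\varphi'g_y-m^2).$$
Divide (3.2) by $z-y$, let $y\uparrow z$, and apply (P2) to its last term. This gives $-u^z_{ty}<K\gamma g_y$. By Lemma 3.2,
$$I_\Gamma'(t)<K\gamma g_y-\frac{K\gamma}{\bar N}(\varphi'g_y-m^2)=\frac{K\gamma m}{\bar N}(m-g_y)\le0,$$
a contradiction. So $I_\Gamma<0$ throughout, and Step 3 gives (3.1). ∎

### 3.3 Convergence to an equilibrium

**Theorem 3.4.** *Every sequence $\varepsilon\downarrow0$ has a subsequence along which $b_\varepsilon$ converges locally uniformly on $[0,\infty)$. Any limit $b$ has the following properties.*

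*(a) It is strictly increasing and locally Lipschitz on $(0,\infty)$, with $\bar N(b)b'\le K$ almost everywhere. Moreover $b(0)=b_0$ and $b(\infty)=b_\infty$.*

*(b) The value $V_b$ belongs to $W^{2,1}_{\infty,loc}((0,\infty)^2)$, and $V_b(y,t)>\psi(y)$ exactly when $t>0$ and $y<b(t)$. The pair $(V_b,g_b)$ solves (2.2) almost everywhere.*

*(c) For every $T$, the region $\{y<b(t)\}$ is an admissible equilibrium satisfying both (R1) and (R2).*

*Proof.* **Step 1: compactness.** The functions $t\mapsto\int_{b_0}^{b_\varepsilon(t)}\bar N$ are $K$-Lipschitz. So a subsequence of $b_\varepsilon$ converges to a barrier $b$ with $b(0)=b_0$.

Suppose $b(t)=b_0$ for some $t>0$. Lemma 3.2 gives $N_{b_\varepsilon}(t)\to0$, while (3.1) and (2.5) bound $v_{yy}$ near $b_0$ uniformly in $\varepsilon$. The function $v$ of the constant barrier $b_0$ lies below $v_{b_\varepsilon}$. It is therefore $O((b_0-y)^2)$ at time $t$, contrary to (P2).

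Thus $b>b_0$ for $t>0$, and the barriers $b_\varepsilon$ are uniformly Lipschitz on compact subsets of $(0,\infty)$. By (P1), $I_{b_\varepsilon}\to I:=I_b\le0$ locally uniformly. The derivative bounds in (3.1) pass to the limit, and $N:=N_b\le\bar N(b)$.

**Step 2: smooth fit.** For a level $z$, put $w:=\mathbb E[(z-Y_\tau)^2\beta(Y_\tau,z)]$. Its slope at time $t$ is $I(t)$ whenever $b(t)=z$.

Suppose $b(t_1)=z$ and $I(t_1)=0$. By Lemma 3.1(a), the ratio $w/\mathbb E(z-Y_\tau)^2$ at time $t_1$ is nonincreasing in $y$. By (P2) it tends to $0$ as $y\uparrow z$. So $w(\cdot,t_1)\ge0$. If moreover $b=z$ on $[t_1,t_2]$, then
$$w(y,t)=\mathbb E[w(Y_{t-t_1},t_1);\tau_z>t-t_1]\ge0,\qquad t_1<t\le t_2.\tag{3.3}$$

By (2.9), $b$ is constant on each component of $\{I<0\}$. By Step 1 such a component starts at a time $t_1>0$, where $I(t_1)=0$. Then (3.3) gives $I\ge0$ on the component. Hence $I\equiv0$.

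If $z=b(t)\ge b_\infty$, then $\beta(\cdot,z)<0$ on $(0,z)$, and (P2) gives $I(t)<0$. So $b<b_\infty$. It follows that $w(0+,t_1)=z^2\beta(0,z)>0$ in (3.3), and an interval of constancy would give $I>0$ by (P2). Therefore $b$ is strictly increasing.

Finally, (P1) and (P4) give $0=\lim_{t\to\infty}I(t)=b(\infty)\beta(0,b(\infty))$. This proves (a).

**Step 3: the obstacle inequality.** As $y\uparrow b(t)$, smooth fit gives $u=o(b(t)-y)$, while $\operatorname{Var}(\nu_y)\ge c(b(t)-y)$ by (P2). Lemma 3.1(b) now gives $u\ge0$.

Suppose $u(y,t)=0$ for some $y<b(t)$. By the same lemma, $u(\cdot,t)=0$ on $(y,b(t))$. There $u_t=u_{yy}=0$, so $\psi''=G''(g)g_y^2$ by (2.5). But $g_y\ge0$ by Lemma 3.1(a), and $ag_{yy}=v_t>0$ by the strong maximum principle. So $G''(g)g_y^2$ is strictly increasing, whereas $\psi''$ is nonincreasing. Hence $u>0$ below the barrier.

**Step 4: regularity.** By (2.7), $u^z(\cdot,t)\ge0$ when $z\ge b(t)$. The Markov identity in Step 3 of Theorem 3.3 then gives $u^z_t\ge0$ for $z>b(t)$, and by continuity for $z=b(t)$.

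Combine this with (3.1), (2.5) and smooth fit. For $z=b(t)$ and small $\zeta=z-y>0$, we obtain
$$\begin{aligned}v&=N(t)\zeta+O(\zeta^2),& v_y&=-N(t)+O(\zeta),& v_t&=O(1),\\ u^z&=\tfrac12H(z)\zeta^2+O(\zeta^3),\quad& u^z_y&=-H(z)\zeta+O(\zeta^2),\quad& u^z_t&=O(\zeta).\end{aligned}\tag{3.4}$$
Here $z$ is held fixed in the derivatives, and the constants do not depend on $t$.

By (2.6), $u_t$ and $u_{yy}$ are locally bounded up to the barrier, on which $u=u_y=0$. So $V_b\in W^{2,1}_{\infty,loc}$. Above the barrier, the first entry of the maximum in (2.2) is $-aH\le0$. This proves (b).

**Step 5: deviations at stopping points.** Start from $(z,t)$ with $z\ge b(t)$ and take a deviation of size $\varepsilon$. Put
$$\zeta:=z-Y_\rho,\qquad A':=A\cap\{Y_\rho<b(t-\rho)\},\qquad M:=\mathbb E[\zeta^2;(A')^c].$$
For small $\varepsilon$, the event $A'$ is empty unless $z=b(t)$. On $A'$, (3.4) and (2.6) give
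$$v(Y_\rho,t-\rho)\le\bar N(z)\zeta+C\zeta^2,\qquad u^z(Y_\rho,t-\rho)\le\tfrac12H(z)\zeta^2+C\varepsilon(\zeta^2+\rho).$$
We have $\mathbb E\zeta^2\le C\mathbb E\rho$. Since $\mathbb E\zeta=0$, we also have $\mathbb E[\zeta;A']\le\sqrt M$. Therefore
$$\begin{aligned}\mathbb Ek(Y_{\tau'},z)-\psi(z)&=\mathbb E[\zeta^2\beta(Y_\rho,z)]+\mathbb E[u^z;A']\le-\tfrac12H(z)M+C\varepsilon\,\mathbb E\rho,\\ 0\le\mathbb E\varphi(Y_{\tau'})-\varphi(z)&\le\bar N(z)\sqrt M+C\,\mathbb E\rho.\end{aligned}$$
By (2.3), the gain is at most $-\frac12(H-\gamma\bar N^2)M+C\varepsilon\,\mathbb E\rho$. As $H-\gamma\bar N^2=2\gamma m\bar N\ge0$, condition (2.1) holds.

**Step 6: deviations at continuation points.** Let $y<b(t)$. Write $g=g(y,t)$, choose $z$ with $\varphi(z)=g$, and put $p:=\mathbb P(A^c)$. For small $\varepsilon$ we have $\rho<\tau^b$, so nothing changes if $p=0$.

Otherwise, $\bar v:=\mathbb E[v(Y_\rho,t-\rho)\mid A^c]=v(y,t)+o(1)$. By (2.3), (2.6) and the convexity of $\mathcal G(\cdot,g)$,
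$$J(\tau')-V=-p\big(u+\mathcal G(\varphi(y),g)+o(1)\big)+\mathcal G(g-p\bar v,g)\le-p\,(u+o(1))\le0.$$
Thus (R1) holds. The function $g_b$ is continuous, with $0\le(g_b)_y\le\varphi'(y\vee b_\infty)$, so (R2) holds too. ∎

**Remark 1.** By (P2) we have $N>0$, so $g_b$ has a corner on the free boundary. No approximation of $g_b$ can therefore have locally uniformly bounded second derivatives, as is assumed in the convergence criterion of Luo and Yu (2026).

## 4 Uniqueness

### 4.1 The largest continuation region

Fix a barrier $b$ from Theorem 3.4. The first condition in (2.1) already gives one inclusion.

**Proposition 4.1.** *Under Assumptions 1 and 2, every continuation region with $V_W\ge\psi$ is contained in $\{y<b(t)\}$.*

*Proof.* **Step 1: a uniform bound.** Let $(y,t)\in W$ and $\tau=\tau^W$. Convexity of $\varphi$ gives $\operatorname{Cov}(X_\tau,Y_\tau)\ge\varphi[0,y]\operatorname{Var}Y_\tau$, and hence $\operatorname{Var}X_\tau\ge\varphi[0,y]^2\operatorname{Var}Y_\tau$. Since $g_W\ge\varphi(y)$,
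$$0\le u_W\le\psi[0,y,y]\operatorname{Var}Y_\tau-G[0,\varphi(y),\varphi(y)]\operatorname{Var}X_\tau\le\beta(0,y)\operatorname{Var}Y_\tau.$$
As $W$ is open, $W\subset\{y<b_\infty\}$.

**Step 2: sliding.** Suppose that $\delta:=\sup\{b^{-1}(y)-t:(y,t)\in W,\ y\ge b_0\}$ is positive. Let $b_+,v_+,u^z_+$ be $b,v_b,u^z_b$ evaluated at time $t+\delta$. If $\delta=\infty$, take their stationary limits from (P4), which also satisfy (3.4). Then $W\subset\{y<b_+(t)\}$, and $W$ contains points arbitrarily close to $b_+$.

Put $\delta':=\min(\delta/2,1)$. Let $q$ solve $q_s=aq_{yy}$ below $b_+$ for $s>-\delta'$, with zero boundary values and $q=v_+$ at time $-\delta'$. Then $0<q\le v_+$, and the slope $n$ of $q$ is continuous and positive on $[0,T]$.

Fix $t\in(0,T]$, and put $z:=b_+(t)$ and $\lambda:=H(z)/(2n(t)^2)$. Consider points $(y,s)$ below $b_+$ with $0\le s\le t$. Let $Q_r$ consist of those with $z-y\le r$ and $t-s\le r^2$. By (2.6), (2.7), (3.4) and (P1), for each small $\eta>0$ there is $r_\eta>0$ such that
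$$u_+^z\ge cq^2\ \text{ everywhere},\qquad u^z_+\ge(\lambda-\eta)q^2\ \text{ on }Q_{r_\eta},\qquad u_+^z=\lambda q^2+o(r^2)\ \text{ on }Q_r.$$
All these estimates are uniform in $t$.

**Step 3: waiting is unprofitable near $b_+$.** Start from $(y,s)\in Q_r$, and put $q_0:=q(y,s)=O(r)$. Let $\tau\le s$ be any stopping time not exceeding the hitting time of $b_+$. At the point $(Y_\tau,s-\tau)$, Step 2 gives
$$u^z_+\ge(\lambda-\eta)(2q_0q-q_0^2)-Cq_0^2\,\mathbf 1_{Q_{r_\eta}^c}.$$
At this point $q$ has mean $q_0$. By (P3) and the martingale property of $Y$, the indicator has mean at most $C_\eta r$. Since $\eta$ is arbitrary,
$$\mathbb Ek(Y_\tau,z)-k(y,z)=u^z_+(y,s)-\mathbb Eu_+^z(Y_\tau,s-\tau)\le o(r^2).\tag{4.1}$$

Now take $(y,t)\in W$ with $z-y\le r/2$, where $z=b_+(t)$. Let $\tau=\tau^W$, and let $\rho$ be the minimum of $r^2$ and the hitting time of $z-r$. Chebyshev's inequality gives $\mathbb P(\tau>\rho)\le Cr^{-2}\mathbb E[\tau\wedge\rho]$. Also $ak_{yy}\le-c$ on $Q_r$, since $H(z)\ge H(b_+(0))>0$.

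Applying (4.1) at time $\rho$, we find for small $r$ that
$$u^z_W(y,t)\le-c\,\mathbb E[\tau\wedge\rho]+o(r^2)\,\mathbb P(\tau>\rho)<0.$$
But $g_W(y,t)\le\varphi(z)$, so (2.7) gives $u_W(y,t)<0$. This contradiction shows that $\delta\le0$. ∎

### 4.2 A slope bound at contact points

The next lemma extends Lemma 3.2 to equilibria of arbitrary shape. It does not use Assumption 2.

**Lemma 4.2.** *Under Assumption 1, let $W$ be an admissible equilibrium, and let $(z,t)\notin W$ with $0<t\le T$.*

*(a) We have $H(z)\ge0$.*

*(b) Let $\Gamma$ be a Lipschitz barrier on an interval $[t-\rho_0,t]$, with $\Gamma(t)=z$ and $\{y<\Gamma(s)\}\subset W$. Let $w$ be as in (P1). If $w\le\alpha u^z_W+\lambda v_W$ below $\Gamma$ for some $\alpha,\lambda\ge0$, then the slope of $w$ at time $t$ is at most $\lambda\bar N(z)$.*

*Proof.* Waiting until $\rho$ and then stopping gains $(-a(z)H(z)+o(1))\mathbb E\rho$, by (2.3) and (2.4). This proves (a).

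For (b), consider any deviation and put $Z:=\varphi(Y_\rho)+\mathbf 1_Av_W(Y_\rho,t-\rho)$. Conditioning on $\mathcal F_\rho$ gives
$$J(\tau')-\psi(z)=\mathbb E\int_0^\rho(a\psi'')(Y_\theta)\,d\theta+\mathbb E[u_W(Y_\rho,t-\rho);A]-\big(\mathbb EG(Z)-G(\mathbb EZ)\big).\tag{4.2}$$
For a deviation of small size, the last bracket is at most $C\operatorname{Var}Z$.

For $h<\rho_0$, let $w_h$ solve $\partial_sw_h=a\,\partial_{yy}w_h$ below $\Gamma$, with zero boundary values and $w_h=v_W$ at time $t-h$. Then $w_h\le v_W$. As $h\downarrow0$, the slope $N_h$ of $w_h$ at time $t$ increases to some $N_*\le\infty$.

**Step 1: $N_*\le\varphi'(z)$.** Under (R2), this follows from $v_W(y,t)\le\varphi(z)-\varphi(y)$.

Under (R1), suppose that $N_h>\varphi'(z)$ for some $h$. We have $g_W\ge\varphi$ everywhere and $g_W\ge\varphi+w_h$ below $\Gamma$. So near $(z,t)$, for $s\le t$,
$$g_W(y,s)\ge\varphi(z)+c|y-z|-C(t-s).$$
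Let $\rho$ be the first time at which $g_W(Y_\theta,t-\theta)=\varphi(z)+\varepsilon$, capped at $\varepsilon$, and always resume. Up to time $\rho$ we have $|Y-z|\le C\varepsilon$. The Markov property at time $\varepsilon/2$ therefore gives
$$\mathbb P(\rho=\varepsilon)\le Ce^{-c/\varepsilon}\,\mathbb P(\rho>\varepsilon/2)=o(\mathbb E\rho).$$
Off this event $Z$ is constant, because $g_W$ is continuous. So $\operatorname{Var}Z=o(\mathbb E\rho)$, and (4.2) gives a gain of at least $c\,\mathbb E\rho$. This contradicts (2.1).

**Step 2: blow-up.** Put $v_r(\xi,\theta):=v_W(z-r\xi,t-r^2\theta)/r$ for $\xi,\theta>0$. Since $N_h\le N_*<\infty$ for all $h$, (P2) bounds the infimum of $v_r(\cdot,\theta)$ on $[1,2]$ for each $\theta$. By Harnack's inequality, $v_r$ is locally bounded as $r\downarrow0$.

Along subsequences, $v_r$ therefore converges in $C^1_{loc}$ to some $v_0$. The bounds $v_W\ge w_h$ give $v_0\ge N_*\xi$.

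Fix $\theta$ and a continuous, compactly supported $0\le\chi_0\le1$ on $(0,\infty)$. The rescaled solution with zero boundary values and initial datum $\chi_0v_r(\cdot,\theta)$ has slope at most $N_*$. Pass to the limit by (P1), and then let $\chi_0\uparrow1$. This gives
$$\int_0^\infty v_0(\xi,\theta)\kappa(\xi)\,d\xi\le N_*,\qquad \kappa(\xi):=\frac{\xi\,e^{-\xi^2/(4a(z)\theta)}}{2\sqrt\pi\,(a(z)\theta)^{3/2}},$$
where $\kappa$ is the boundary derivative of the killed heat kernel. Since $\int\xi\kappa=1$, we conclude that $v_0=N_*\xi$. In particular, $(g_W)_y\to\varphi'(z)-N_*$ locally uniformly in $(\xi,\theta)$.

**Step 3: a quadratic bound.** Under (R1), let $\rho$ be the minimum of $r^2$ and the exit time from $(z-3r,z+3r)$. Take $A=\{\rho=r^2,\ r\le z-Y_\rho\le2r\}$. Then $\mathbb P(A)\ge c$, and $\operatorname{Var}Z\le Cr^2$ by Step 2.

Under (R2), take $\rho=r^2$ and always resume. Step 2 and the Lipschitz property give $|Z-\varphi(z)|\le C(r+|Y_\rho-z|)$ near $z$. The tails are negligible by polynomial growth, so the last bracket in (4.2) is again $O(r^2)$.

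In both cases, (4.2) gives $\mathbb E[u_W;A]\le Cr^2$. So there are points $p_r=(z-r\xi_r,t-r^2)$, with $\xi_r\in[1,2]$, at which $0\le u_W(p_r)\le Cr^2$.

**Step 4: conclusion.** By (2.5) and Step 2, the source in the equation for $u_W$ converges, locally uniformly in $(\xi,\theta)$, to
$$f_0:=a(z)\gamma(z)\big(m(z)^2-(\varphi'(z)-N_*)^2\big).$$
Suppose $f_0>0$. Run the process from $p_r$ until it leaves the rescaled box $(1/L,L)\times[1,L)$. Since $u_W\ge0$, the quantity $\liminf u_W(p_r)/r^2$ is at least $f_0$ times the mean exit time of the limiting Brownian motion, started in $[1,2]$. That mean tends to infinity with $L$, contradicting Step 3.

So $f_0\le0$. Together with Step 1, this gives $N_*\le\bar N(z)$. Finally, $u^z_W(p_r)=O(r^2)$ by (2.6), and $v_W(p_r)=(N_*+o(1))r\xi_r$. Evaluate the hypothesis on $w$ at $p_r$ and divide by $r\xi_r$. ∎

### 4.3 The uniqueness theorem

**Theorem 4.3.** *Under Assumptions 1 and 2, for every $T$, the region $\{y<b(t)\}$ is the only admissible equilibrium. Consequently, the whole family $b_\varepsilon$ converges to $b$.*

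*Proof.* Let $W$ be an admissible equilibrium, and let $D$ be its complement in $(0,\infty)\times(0,T]$. Proposition 4.1 gives $W\subset\{y<b(t)\}$, so $v_W\le v_b$. Lemma 4.2(a) gives $D\subset\{y\ge b_0\}$.

Suppose that $D$ meets $\{y<b(t)\}$, and let $t_0$ be the infimum of the times at which it does.

**Case 1: $t_0>0$.** Let $y_*$ be the leftmost point of $D$ at time $t_0$. For $y<y_*$ we have $v_W(y,t_0)=v_b(y,t_0)$. Continuity gives $v_b(y_*,t_0)=0$, so $y_*=b(t_0)$. Hence $t_0<T$, and
$$d:=\max\{b(s)-y:(y,s)\in D,\ t_0\le s\le t_1\}$$
is positive for $t_1>t_0$ and tends to $0$ as $t_1\downarrow t_0$.

Let $(z,t)$ attain this maximum. Fix a small $h<t_0/2$, take $t_1<t_0+h$, and put $\Gamma:=b-d$ on $[t-h,t]$. The region below $\Gamma$ lies in $W$. From now on, $o(1)$ refers to $t_1\downarrow t_0$ followed by $h\downarrow0$. The quantities $H,\gamma,\varphi',m,\bar N$ are evaluated at $b(t_0)$, and $N=N_b(t_0)$.

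Put
$$\lambda:=\tfrac12\gamma(b(t))\max_{s\in[t-h,t]}v_b(\Gamma(s),s)=\big(\tfrac12\gamma N+o(1)\big)d.$$
By (2.7), $u_W^z+\lambda v_W\ge0$ on $\Gamma$. At time $t-h<t_0$, this function equals $f:=u^z_b+\lambda v_b$.

Let $e$ solve $e_s=ae_{yy}$ below $\Gamma$, with $e=0$ at time $t-h$ and boundary values $\bar f(s):=f(\Gamma(s),s)$. Then $w:=f-e$ vanishes on $\Gamma$, and $w\le u^z_W+\lambda v_W$ by comparison.

We compute the slope of $w$. By (2.6) and (3.4),
$$-f_y(z,t)=(H-\gamma\varphi'N+o(1))\,d+\lambda N.$$
The same formulas give
$$|\bar f(s)|\le Cd\,(d+t-s),\qquad |\bar f'(s)|\le C(d+t-s)\ \text{ a.e.}$$
Use the first bound when $t-s\ge d$ and the second otherwise. This gives $|\bar f(s)-\bar f(t)|\le Cd\,(t-s)$. By (P3),
$$|e(y,t)-\bar f(t)|\le C\big(d\sqrt h+d^2/\sqrt h\big)(z-y),$$
so the slope of $e$ is $o(d)$. Lemma 4.2(b) now yields
$$H-\gamma\varphi'N\le\tfrac12\gamma N(\bar N-N).$$
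The left side equals $\gamma\varphi'(\bar N-N)+\gamma m\bar N$. Since $0\le N\le\bar N<\varphi'$ and $m\bar N>0$, this is impossible.

**Case 2: $t_0=0$.** Fix a small $t_1$. The constants below do not depend on it. The number
$$\delta:=\max\{s-b^{-1}(y):(y,s)\in D,\ s\le t_1,\ y\le b(s)\}$$
is positive, and is attained at some $(z,t)$ with $t\ge\delta$ and $z=b(t-\delta)$. Put $\Gamma(s):=b((s-\delta)^+)$ on $[0,t]$. This barrier is Lipschitz near $t$, and the region below it lies in $W$.

Since $(v_b)_t\le K$, we have $v_W\le v_b\le K\delta$ on $\Gamma$. By (2.7), $u^z_W+C\delta v_W\ge0$ there. Hence $w:=u^z_\Gamma\le u^z_W+C\delta v_W$, and Lemma 4.2(b) gives
$$-w_y(z-,t)\le C\delta\,\bar N(b(t_1)).\tag{4.3}$$

For a lower bound, let $\ell>0$ be the principal Dirichlet eigenfunction of $a\partial_{yy}$ on $(b_0/2,b_0)$, extended by zero. By (2.4), $ak_{yy}(\cdot,z)\ge c\,\ell$ on $(0,b_0)$. So $w(\cdot,\delta)\ge c\,\delta\ell$. If $t=\delta$, this already gives $-w_y(z-,t)\ge c\,\delta$.

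Otherwise put $t':=t-\delta$ and $d:=z-b_0$. By the Markov property,
$$w(y,t)\ge u_b^z(y,t')+c\,\delta\,\mathbb E[\ell(Y_{t'});\tau^b=t'],$$
where $\tau^b$ is taken from $(y,t')$. The first term has zero slope.

By Theorem 3.4(a), $(b-b_0)^2$ is Lipschitz, say with constant $L$. Thus $r^2:=d^2/L\le t'$, and $b(t')-b(s)\le L(t'-s)/d$ for $s\le t'$. Apply (P2) at scale $r$ to the straight barrier given by this last bound. With probability at least $c(z-y)/d$, the process survives for time $r^2$ and then lies in $[b_0-3d,b_0-d]$.

On that interval $\ell\ge cd$. From there, the mean of $\ell$ under the process killed outside $(b_0/2,b_0)$ decreases by at most a constant factor. So the expectation above is at least $c(z-y)$, and again $-w_y(z-,t)\ge c\,\delta$.

Since $\bar N(b(t_1))\to0$ as $t_1\downarrow0$, this contradicts (4.3).

Every subsequential limit of $b_\varepsilon$ gives an admissible equilibrium, so all these limits coincide. ∎

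## 5 Examples

### 5.1 Mean-variance objective

Take $F(x)=x-\frac\gamma2x^2$ and $G(x)=\frac\gamma2x^2$ with a constant $\gamma>0$, so that $J(\tau)=\mathbb EX_\tau-\frac\gamma2\operatorname{Var}X_\tau$. Put $R:=\sigma^2/\mu$. Then $\psi=\varphi$ and, with $R$ and $R'$ evaluated at $\varphi(y)$,
$$\varphi''=\frac{2\varphi'^2}{R},\qquad \varphi'''=\frac{2\varphi'^3}{R^2}(4-R'),\qquad H=\varphi'^2\Big(\gamma-\frac2R\Big).\tag{5.1}$$

**Theorem 5.1.** *Let $\mu,\sigma$ be smooth, positive and Lipschitz, and vanish at $0+$. Suppose $R(0+)=0$ and $\inf R'>2$, and let $\gamma>0$.*

*(a) If $R'\ge4$, there is exactly one admissible equilibrium on every horizon. It sells when the price reaches a threshold that is continuous and strictly increasing in the remaining time. The threshold runs from $x_0$ to $x_\infty$, where*
$$R(x_0)=\frac2\gamma,\qquad \frac{S(x_\infty)}{S'(x_\infty)}=x_\infty+\frac\gamma2x_\infty^2 .$$

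*(b) If $R'<4$, there is $T_*<\infty$ such that no admissible equilibrium exists when $T>T_*$.*

*Proof.* Put $c_0:=\inf R'>2$. Since $R(x)\ge c_0x$, the scale function is finite and unbounded, so Assumption 1 holds. By (5.1), $H$ changes sign exactly at $b_0=S(x_0)$. In case (a), Assumption 2 holds as well, and Theorems 3.4 and 4.3 apply. It remains to prove (b).

**Step 1: a uniform bound on $W$.** Put $Q:=S/S'$ and $\Lambda(x):=x^2/(Q(x)-x)$. Then
$$\Lambda(\varphi(z))=\varphi[0,z]^2/\varphi[0,z,z].$$
For $\xi<x$ we have $c_0\xi\le R(\xi)\le R(x)-2(x-\xi)$, and hence
$$\frac{R(x)}{R(x)-2(x-\xi)}\le\frac{S'(\xi)}{S'(x)}\le\Big(\frac x\xi\Big)^{2/c_0}.$$
Averaging over $\xi\in(0,x)$ and using Jensen's inequality gives
$$\frac{R}{R-x}<\frac Qx\le\frac{c_0}{c_0-2}.$$
Thus $(c_0-2)x/2\le\Lambda<R-x$. Since $Q'=1+2Q/R$, we also get $(1/\Lambda)'=2(xQ/R-Q+x)/x^3<0$. So $\Lambda$ increases from $0$ to $\infty$, and $\Lambda(\varphi(b_\infty))=2/\gamma$ defines a level $b_\infty>b_0$.

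Let $W$ be an admissible equilibrium and $(y,t)\in W$. Write $x=\varphi(y)$ and $g=g_W(y,t)>x$. The scale function is concave, and $S'''=S'(4+2R')/R^2>0$. Hence
$$S(x)=\mathbb ES(X_\tau)\ge S(g)+S[0,g,g]\operatorname{Var}X_\tau=S(g)-\frac{S'(g)}{\Lambda(g)}\operatorname{Var}X_\tau.$$
As $S(g)-S(x)\ge S'(g)(g-x)$, it follows that $\operatorname{Var}X_\tau\ge\Lambda(g)(g-x)$. The condition $V_W\ge x$ then forces $\Lambda(g)\le2/\gamma$. With Lemma 4.2(a), we conclude that
$$\{y<b_0\}\subset W\subset\{y<b_\infty\}.\tag{5.2}$$

**Step 2: contact far from the deadline.** Suppose that admissible equilibria $W_n$ exist on horizons $T_n\to\infty$. Let $\lambda_n$ be the minimum of $(y-b_0/2)/s$ over $(y,s)\notin W_n$ with $0<s\le T_n$.

By (5.2), the minimum is attained at some $(z_n,t_n)$ with $b_0\le z_n\le b_\infty$. Moreover $\lambda_n\le b_\infty/T_n\to0$ and $t_n\ge b_0/(2\lambda_n)\to\infty$. Passing to a subsequence, assume $z_n\to z$.

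The barrier $\Gamma_n(s):=b_0/2+\lambda_ns$ satisfies the hypothesis of Lemma 4.2(b) at $(z_n,t_n)$, and $v_{\Gamma_n}\le v_{W_n}$. Hence $N_{\Gamma_n}(t_n)\le\bar N(z_n)$. By (P1) and (P4), the left side tends to $\varphi'(z)-\varphi[0,z]$. So $m(z)\le\varphi[0,z]$, and
$$\varphi''(z)\le\gamma\,\varphi[0,z]^2\le2\varphi[0,z,z]<\varphi''(z).$$
The second inequality is $\Lambda(\varphi(z))\le2/\gamma$. The third holds because $\varphi'''>0$ by (5.1). This is a contradiction. ∎

**Remark 2.** Part (b) does not decide existence on short horizons. The existence and uniqueness in part (a) extend to the objective $\mathbb EX_\tau-(\mathbb EG(X_\tau)-G(\mathbb EX_\tau))$ for every $G$ as in Assumption 1. Indeed, $\psi=\varphi$ still holds and $H$ still changes sign.

### 5.2 Geometric Brownian motion

For $dX=\mu X\,d\theta+\sigma X\,dB$ with constants $\mu$ and $\sigma$, we have $R'=\sigma^2/\mu$, and $S$ is proportional to $x^{1-2\mu/\sigma^2}$. Theorem 5.1 then reads as follows.

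**Corollary 5.2.** *Let $0<\mu<\sigma^2/2$ and $\gamma>0$. The mean-variance selling problem has an admissible equilibrium on every finite horizon if and only if $\mu\le\sigma^2/4$. In that case the equilibrium is unique. As the remaining time grows from $0$ to $\infty$, its selling threshold increases strictly from*
$$\frac{2\mu}{\gamma\sigma^2}\qquad\text{to}\qquad\frac{4\mu}{\gamma(\sigma^2-2\mu)}.$$

The upper limit is the perpetual threshold of Christensen and Lindensjö (2020), which Luo and Yu (2026) recover by penalization.
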